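# THE FASTEST RATE OF CONVERGENCE OF EFFICIENT CALIBRATION WEIGHTS AND A THRESHOLD AT THE FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

In two phase sampling, calibration perturbs the inverse probability weights in order to gain precision. We ask how small the perturbation can be. Selection is assumed independent, with known probabilities bounded away from zero and one. We call weights *efficient* if the weighted mean of every square integrable outcome is asymptotically normal with at most the variance of the optimal regression estimator. For a constant selection probability, this is the variance given by generalized empirical likelihood (GEL). GEL weights are known to converge uniformly at the rate $O_p(N^{-3/2+1/\alpha})$ under $\alpha\ge2$ moments and regularity conditions. We show that the fastest rate for efficient weights is $O_p(N^{-3/2})$, and that randomized weights attain it whenever the auxiliary vector $u$ has a finite nonsingular variance. If the weighted estimators must also be asymptotically linear, this rate is attainable if and only if
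$$\int_1^\infty \exp\Big\{-\frac{K}{t^4\,\mathbb P(\|u\|>t)}\Big\}\frac{dt}{t}<\infty\quad\text{for some }K>0.$$
This condition holds under four moments and fails if any moment of lower order is infinite. For tails of order $t^{-\alpha}$ with $2<\alpha<4$, the scaled maximal perturbation of efficient weights can have a bounded $r$th moment in the limit exactly when $r<2-4/\alpha$.

*Keywords and phrases:* Calibration, Generalized empirical likelihood, Integral test, Maximal coupling, Rate of convergence, Recursive residuals, Two phase sampling

**1. Introduction.** Suppose that $X$ is recorded for $N$ subjects in Phase I, and that $Y$ is recorded for a Phase II subsample selected with probabilities $h(X)$. Calibration replaces the design weights $1/(Nh(X_i))$ by weights $P_i$ which reproduce the Phase I mean of a vector $u(X)$; see Deville and Särndal (1992) and Hellerstein and Imbens (1999). Chan, Liu, Yam and Yung, hereafter CLYY, obtained such weights from the GEL family of Newey and Smith (2004). Under $\alpha\ge2$ moments and regularity conditions, they proved that
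$$\max_i|Nh(X_i)P_i-1|=O_p(N^{-1/2+1/\alpha}).$$
They also remarked that overly fast convergence should destroy the gain in efficiency.

This remark suggests an extremal question. Among *all* weights which retain the gain for every outcome, how fast can the uniform convergence be? Does the answer depend on the tail of $u(X)$?

The earlier work known to us concerns particular constructions. Saegusa and Wellner (2013) and Chan and Yam (2014) developed the asymptotic theory of calibrated estimators. Wang and Zubizarreta (2020) gave uniform upper bounds for balancing weights with a growing number of constraints. Range restrictions were studied by Deville and Särndal (1992), Chen, Sitter and Wu (2002) and Espuny-Pujol, Morrissey and Williamson (2018). We know of no lower bound over all efficient weights.

The usual calibration estimators are asymptotically equivalent to a regression estimator. Within that class, truncation brings the rate arbitrarily close to $N^{-3/2}$, but the rate $N^{-3/2}$ itself is impossible whenever $u(X)$ is unbounded (see the Appendix). To reach it, we construct estimators which have the same limit law as the optimal regression estimator without being equivalent to it. The tail of $u(X)$ then matters in a new way. The efficiency bound involves only second moments, yet the critical moment for the weights is the fourth.

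The reason can be seen from the indicator of an event of probability $p$ on which $u\approx t$. Calibration reduces the standard deviation of its estimator by a fraction of order $t^2p$. A relative perturbation $L/\sqrt N$ of the weights moves the estimator by at most about $L\sqrt p$ standard deviations. Hence $L$ must, on average, be at least of order $(t^4p)^{1/2}$.

Our constructions use known ideas. The first is based on recursive residuals (Brown, Durbin and Evans, 1975), which also underlie the transformation of Khmaladze (1981). It is related to ordinary calibration as the adapted representation of a Gaussian bridge is related to the orthogonal one; see Sottinen and Yazigi (2014). The second uses maximal coupling (Lindvall, 1992).

Section 2 gives the exact condition for asymptotically linear estimators. Section 3 removes linearity and assumes only second moments. Section 4 treats estimating equations and examples.

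**2. Recursive weights and their rate of convergence.** Let $(Y_i,X_i,R_i)$, $i=1,\dots,N$, be i.i.d., where $R$ is the Phase II indicator and $\mathbb P(R=1\mid Y,X)=h(X)$. Let $U_i$ be i.i.d. uniform variables, independent of the data, which will be used to break ties. Write
$$z=(1,u(X)^T)^T\in\mathbb R^q,\qquad \kappa=\frac{1-h}{h},\qquad e=\frac Rh-1,\qquad F(t)=\mathbb P(\|z\|>t).$$
The following conditions are assumed throughout.

**Assumption 2.1** There is $h_0>0$ such that $h_0\le h(X)\le1-h_0$.

**Assumption 2.2** $\mathbb E\|u(X)\|^2<\infty$ and $\operatorname{Var}[u(X)]$ is nonsingular.

Any weights on the Phase II sample can be written as $P_i=R_i(1+\delta_i)/(Nh_i)$. Put
$$L_N=\sqrt N\max_{i:R_i=1}|\delta_i|.$$
Uniform convergence at the rate $O_p(N^{-3/2})$ means $L_N=O_p(1)$. We say that $L_N$ has a *bounded $r$th moment in the limit* if $\sup_x\limsup_N\mathbb E[\min(L_N,x)^r]<\infty$.

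For a square integrable $g=g(Y,X)$, define
$$G_N(g)=\sqrt N\Big(\sum_iP_ig_i-\mathbb Eg\Big),\qquad H_N(g)=\sqrt N\Big(\sum_i\frac{R_ig_i}{Nh_i}-\mathbb Eg\Big).$$
The variance of $H_N(g)$ is $\sigma_H^2(g)=\operatorname{Var}g+\mathbb E[\kappa g^2]$. With $M=\mathbb E[\kappa zz^T]$, our benchmark is
$$\sigma_*^2(g)=\operatorname{Var}g+\min_\beta\mathbb E[\kappa(g-z^T\beta)^2]=\sigma_H^2(g)-\mathbb E[\kappa zg]^TM^{-1}\mathbb E[\kappa zg].\tag{2.1}$$
This is the asymptotic variance of the optimal regression estimator (Montanari, 1987). The GEL variance in Theorem 3.2 of CLYY, normalized by $N$, is obtained by taking the unweighted least squares coefficient for $\beta$. It is therefore at least $\sigma_*^2(g)$, with equality when $h$ is constant.

**Definition 2.1.** A sequence of weights is

- *calibrated* if $\sum_iP_iz_i=N^{-1}\sum_iz_i$ with probability tending to one;
- *efficient* if, for every square integrable $g$, $G_N(g)$ converges to a centered normal law with variance at most $\sigma_*^2(g)$;
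- *linear* if, for every such $g$, $G_N(g)=N^{-1/2}\sum_i\psi_g(Y_i,X_i,R_i,U_i)+o_p(1)$ for some centered square integrable $\psi_g$.

Efficiency here is relative to the chosen $u$; it is not semiparametric efficiency. Our lower bounds allow the weights to depend on the outcomes, on extra randomization and on the true distribution. The weights that we construct do not use the outcomes.

Let $\tau_i$ be the value of $\mathbb P(\|z\|<t)+U_i\mathbb P(\|z\|=t)$ at $t=\|z_i\|$. The $\tau_i$ are i.i.d. uniform, and $\|z_i\|=Q(\tau_i)$ almost surely, where $Q$ is the quantile function of $\|z\|$. Relabel the Phase I subjects so that $\tau_1<\dots<\tau_N$. This amounts to sorting by $\|z_i\|$ and breaking ties by $U_i$.

Let $M(s)=\mathbb E[\kappa zz^T;\tau\le s]$. Fix $\gamma\in(0,1)$ such that $M(\gamma)$ is nonsingular, and put $m=\lceil\gamma N\rceil$. Any $\gamma$ near one will do, and every $\gamma$ will do if $u(X)$ has a density. Define
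$$\hat M_j=\frac1N\sum_{i\le j}\kappa_iz_iz_i^T,\qquad \lambda_i=\frac1N\sum_{j>i}\hat M_{j-1}^{-1}z_je_j\quad(i\ge m).$$
The *recursive weights* have
$$\delta_i=-\kappa_iz_i^T\lambda_i\quad\text{for }i>m.\tag{2.2}$$
For $i\le m$ they have $\delta_i=-\kappa_iz_i^T\hat\lambda$, where
$$\Big\{\frac1N\sum_{i\le m}(1+e_i)\kappa_iz_iz_i^T\Big\}\hat\lambda=\frac1N\sum_{i=1}^Ne_iz_i+\frac1N\sum_{i>m}(1+e_i)\delta_iz_i.\tag{2.3}$$
Equation (2.3) is exactly the calibration equation. If a matrix to be inverted is singular, we set all $\delta_i=0$. In (2.2), a subject helps to correct only the imbalance caused by larger subjects. Thus the largest $z_i$ meet the least variable multipliers.

**Theorem 2.1.** *Under Assumptions 2.1–2.2, the recursive weights are calibrated, linear and efficient, with limiting variance $\sigma_*^2(g)$. They are positive on the Phase II sample with probability tending to one. Moreover, the following statements are equivalent.*

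*(i) For some $K>0$, with the convention $e^{-K/0}=0$,*
$$\int_1^\infty\exp\Big\{-\frac K{t^4F(t)}\Big\}\frac{dt}t<\infty.\tag{2.4}$$

*(ii) There are $C,c>0$ such that the recursive weights satisfy $\limsup_N\mathbb P(L_N>x)\le Ce^{-cx^2}$ for all $x>0$.*

*(iii) Some linear efficient weights satisfy $L_N=O_p(1)$.*

*(iv) For some efficient weights, linear or not, $L_N$ has a bounded $r$th moment in the limit for some $r>1$.*

*If (i) fails, then $L_N\to\infty$ in probability for all linear efficient weights.*

Since $F(2t)\le\mathbb P(\|u\|>t)\le F(t)$ for $t\ge1$, condition (2.4) is equivalent to the one in the abstract.

The proof uses five lemmas. The letters $c,C$ denote positive constants which depend only on the law of $X$ and on $u,h,\gamma$. Let $\mathcal D$ be the infinite sequence of the $(Y_i,X_i,U_i)$, and let $\mathbb P_*,\mathbb E_*$ be conditional on $\mathcal D$. Under $\mathbb P_*$, the $e_i$ are independent, bounded and centered, with variances $\kappa_i$.

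For an integrable $f=f(Y,X)$, the strong law and the Glivenko–Cantelli argument give, almost surely,
$$\max_j\Big|\frac1N\sum_{i\le j}f_i-\mathbb E\Big[f;\tau\le \frac jN\Big]\Big|\to0,\qquad \max_j\Big|\tau_j-\frac jN\Big|\to0,\qquad \max_i\frac{|f_i|}N\to0.\tag{2.5}$$
In particular, for almost every $\mathcal D$ and all large $N$, we have $\|z_m\|\le C$ and $\|\hat M_j^{-1}\|\le C$ for all $j\ge m$. Furthermore, if the $a_{Ni}$ are $\mathcal D$-measurable and uniformly $O(|f_i|)$, then
$$\frac1N\sum_ie_ia_{Ni}=o_p(1),\tag{2.6}$$
because the conditional variance tends to zero by (2.5).

**Lemma 2.1.** *The recursive weights are calibrated and linear, and $G_N(g)$ converges in law to $N(0,\sigma_*^2(g))$. Also,*
$$\hat\lambda=\lambda_m+\hat M_m^{-1}\frac1N\sum_{i\le m}e_iz_i+o_p(N^{-1/2}).\tag{2.7}$$

**Proof.** By (2.6), the matrix in (2.3) equals $\hat M_m+o_p(1)$, so the weights are calibrated. Put $\hat b_j=N^{-1}\sum_{i\le j}\kappa_iz_ig_i$ and $\hat\beta_j=\hat M_j^{-1}\hat b_j$. Changing the order of summation gives
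$$\frac1N\sum_{i>m}\delta_ig_i=-\frac1N\sum_{j>m}(\hat b_{j-1}-\hat b_m)^T\hat M_{j-1}^{-1}z_je_j=\hat b_m^T\lambda_m-\frac1N\sum_{j>m}e_jz_j^T\hat\beta_{j-1}.\tag{2.8}$$
For $i>m$, $\delta_i$ involves only the $e_j$ with $j>i$. Hence the variables $e_i\delta_i$ are conditionally orthogonal. Since $\mathbb E_*\delta_i^2\le C\|z_i\|^2/N$,
$$\mathbb E_*\Big(N^{-1/2}\sum_{i>m}e_i\delta_ig_i\Big)^2\le C\frac{\|z_N\|^2}N\cdot\frac1N\sum_ig_i^2\to0.\tag{2.9}$$
Apply (2.8) and (2.9) to the coordinates of $z$ and substitute in (2.3). This gives (2.7), and in particular $\hat\lambda=O_p(N^{-1/2})$.

By (2.6), the adjustment of the first $m$ weights adds $-\hat b_m^T\hat\lambda+o_p(N^{-1/2})$ to $\sum_iP_ig_i$. Together with (2.7)–(2.9), this yields
$$G_N(g)=N^{-1/2}\sum_j\Big\{g_j-\mathbb Eg+e_j\big(g_j-z_j^T\hat\beta_{(j-1)\vee m}\big)\Big\}+o_p(1).$$
Let $b(s)=\mathbb E[\kappa zg;\tau\le s]$ and $\beta(s)=M(s)^{-1}b(s)$, which is continuous on $[\gamma,1]$. By (2.5), $\max_j\|\hat\beta_{(j-1)\vee m}-\beta(\tau_j\vee\gamma)\|\to0$. Replacing the first coefficient by the second therefore causes a centered error whose conditional variance tends to zero. The weights are thus linear, with
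$$\psi_g=g-\mathbb Eg+e\{g-z^T\beta(\tau\vee\gamma)\}.$$

To compute the variance, put $a(s)=\mathbb E[\kappa g^2;\tau\le s]$ and
$$\rho(s)=\min_\beta\mathbb E[\kappa(g-z^T\beta)^2;\tau\le s]=a(s)-b(s)^TM(s)^{-1}b(s).$$
This function is absolutely continuous on $[\gamma,1]$. For almost every $s$,
$$\rho'(s)=a'(s)-2\beta(s)^Tb'(s)+\beta(s)^TM'(s)\beta(s)=\mathbb E[\kappa(g-z^T\beta(s))^2\mid\tau=s].$$
Hence $\mathbb E[\kappa\{g-z^T\beta(\tau\vee\gamma)\}^2]=\rho(\gamma)+\int_\gamma^1\rho'=\rho(1)$, and $\mathbb E\psi_g^2=\sigma_*^2(g)$. ∎

Call a nonnegative sequence $(a_k)$ *thin* if $\sum_k\exp(-K/a_k)<\infty$ for some $K>0$. This is the classical condition for independent $N(0,a_k)$ variables to form an almost surely bounded sequence. A thin sequence tends to zero. For $k\ge-1$, put
$$\pi_k=\mathbb P(2^k<\|z\|\le2^{k+1}),\qquad V_k=\mathbb E[\|z\|^2;\|z\|>2^k].$$

**Lemma 2.2.** *Condition (2.4), thinness of $(16^k\pi_k)$ and thinness of $(4^kV_k)$ are equivalent.*

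**Proof.** For $2^k\le t\le2^{k+1}$, we have $16^kF(2^{k+1})\le t^4F(t)\le16^{k+1}F(2^k)$. So (2.4) is equivalent to thinness of $(16^kF(2^k))$. With $a_k=16^k\pi_k$,
$$a_k\le16^kF(2^k)\le4^kV_k\le4\sum_{j\ge0}4^{-j}a_{k+j}\le8\sup_{j\ge0}2^{-j}a_{k+j}.$$
It remains to show that thinness of $(a_k)$ implies that of $(4^kV_k)$. Take $K\ge\sup_ka_k$ with $\sum_k e^{-K/a_k}<\infty$. Then
$$\sum_k\exp\Big(-\frac{8K}{4^kV_k}\Big)\le\sum_l\sum_{j\ge0}\exp\Big(-\frac{2^jK}{a_l}\Big)\le2\sum_le^{-K/a_l}<\infty.\qquad∎$$

**Lemma 2.3.** *The recursive weights satisfy $\max_i|\delta_i|=o_p(1)$. Under (2.4), they satisfy statement (ii) of Theorem 2.1.*

**Proof.** By (2.7), the bound $\|z_m\|\le C$ and the inequality of Hoeffding (1963),
$$\limsup_N\mathbb P\Big(\sqrt N\max_{i\le m}|\delta_i|>x\Big)\le Ce^{-cx^2}.$$
We turn to $i>m$. Let $\hat F$ and $\hat V_k$ be the Phase I empirical versions of $F$ and $V_k$, and let $I_k=\{i>m:2^k<\|z_i\|\le2^{k+1}\}$. The $\lambda_i$, $i\in I_k$, are partial sums of conditionally independent centered vectors. The $j$th vector has norm at most $C\|z_j\|/N$, and only indices with $\|z_j\|>2^k$ occur. The maximal form of Hoeffding's inequality, applied to each coordinate, gives
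$$\mathbb P_*\Big(\sqrt N\max_{i\in I_k}|\delta_i|>x\Big)\le2q\exp\Big(-\frac{cx^2}{4^k\hat V_k}\Big).\tag{2.10}$$
Integrate (2.10) and sum over the $k$ with $2^k<\|z_N\|$. Since $\hat V_k\le C$, we get $\mathbb E_*\max_{i>m}\delta_i^2\le C\|z_N\|^2/N\to0$. This proves the first claim.

Now assume (2.4). Put $\Lambda_N=N\sup_t\{\hat F(t)-2F(t)\}$. If $\Lambda_N>l$, then for some integer $i>l$ at least $i$ of the $\tau_j$ exceed $1-i/(2N)$. By Chernoff's inequality, this has probability at most $\sum_{i>l}e^{-i/6}$. Thus $\Lambda_N=O_p(1)$. Lemma 2.2 gives $t^4F(t)\to0$, so that
$$\eta_N:=\Lambda_N\|z_N\|^4/N=o_p(1).$$
For $2^k<\|z_N\|$,
$$\hat V_k=4^k\hat F(2^k)+\int_{2^k}^{\|z_N\|}2t\hat F(t)\,dt\le2V_k+\frac{\eta_N}{\|z_N\|^2}.$$
Since $e^{-y/(a+b)}\le e^{-y/(2a)}+e^{-y/(2b)}$, the sum of the bounds (2.10) is at most
$$2q\sum_k\exp\Big(-\frac{cx^2}{4^kV_k}\Big)+2q\sum_{l\ge0}\exp\Big(-\frac{cx^24^l}{\eta_N}\Big).$$
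The second sum is $o_p(1)$. The first is at most $Ce^{-c'x^2}$ for large $x$, because $(4^kV_k)$ is thin and bounded. Taking expectations of the conditional probabilities proves (ii) for large $x$. Enlarging $C$ covers the remaining $x$. ∎

The next two lemmas concern arbitrary efficient weights. Let $\zeta$ be a standard normal variable independent of everything else. For an event $A$ determined by $X$, with $p=\mathbb P(A)>0$, set
$$Z_N(A)=\frac{H_N(1_A)+p\zeta}{\mathbb E[1_A/h]^{1/2}},\qquad Z_N'(A)=\frac{G_N(1_A)+p\zeta}{\mathbb E[1_A/h]^{1/2}}.$$
The covariance of $H_N(1_A)$ and $H_N(1_{A'})$ is $\mathbb E[1_{A\cap A'}/h]-\mathbb P(A)\mathbb P(A')$. Hence, for disjoint events, the $Z_N(A)$ converge to independent standard normal variables.

**Lemma 2.4.** *There is $c_1>0$ with the following property. Let $t>0$, and let $B\subset\{\|z\|>t\}$ be an event of positive probability determined by $X$. Then $B$ contains an event $A$ with $p=\mathbb P(A)\ge\mathbb P(B)/(2q)$ such that, for any efficient weights, every subsequential limit in law $(Z,Z',L)$ of $(Z_N(A),Z_N'(A),L_N)$ in $\mathbb R^2\times[0,\infty]$ satisfies*
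$$Z'\sim N(0,v)\ \text{ with }\sqrt v\le1-c_1t^2p,\qquad |Z-Z'|\le\sqrt p\,L.$$

**Proof.** Split $B$ into $2q$ parts according to the position and sign of the first coordinate of $z$ with largest absolute value. Let $A$ be the most probable part. One coordinate of $\mathbb E[\kappa z1_A]$ has absolute value at least $ctp$. By (2.1), $\sigma_H^2(1_A)-\sigma_*^2(1_A)\ge ct^2p^2$. Since $p\le\mathbb E[1_A/h]\le p/h_0$, efficiency gives $v\le1-ct^2p$, and the first claim follows. The second follows from
$$|G_N(1_A)-H_N(1_A)|\le L_N\sum_i\frac{R_i1_A(X_i)}{Nh_i}=L_N\{p+o_p(1)\}.\tag{2.11}$$
∎

**Lemma 2.5.** *Let $k$ range over a set of nonnegative integers, and let $p_k>0$ satisfy $\varepsilon_k:=c_14^kp_k\to0$. Let $Z_k$ be independent standard normal variables, and let each $Z_k'$ be centered normal with standard deviation at most $1-\varepsilon_k$. Suppose that $|Z_k-Z_k'|\le\sqrt{p_k}\,L$ for all $k$, where $\mathbb EL^r<\infty$ for some $r>1$. Then $(16^kp_k)$ is thin.*

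**Proof.** We may assume that the index set is infinite. Fix $K>2\mathbb EL$ and put
$$y_k=K\sqrt{p_k}/\varepsilon_k,\qquad f_k(y)=(|y|-y_k)_+,\qquad \chi_k=1\{|Z_k|>y_k\}.$$
We have $f_k(Z_k)-f_k(Z_k')\le\sqrt{p_k}\,L\chi_k$ and $\mathbb Ef_k(Z_k')\le\mathbb Ef_k((1-\varepsilon_k)Z_k)$. Therefore
$$\sqrt{p_k}\,\mathbb E[L\chi_k]\ge\mathbb E\big[f_k(Z_k)-f_k((1-\varepsilon_k)Z_k)\big]\ge\varepsilon_ky_k\,\mathbb P\big((1-\varepsilon_k)|Z_k|>y_k\big).$$
The normal hazard rate at $y\ge0$ is at most $1+y$. Since $\varepsilon_k\to0$ and $\varepsilon_ky_k^2=K^2/(c_14^k)\to0$, the last probability is at least $\mathbb E\chi_k/2$ for all $k\ge k_0$, say. Thus
$$\mathbb E[L\chi_k]\ge\frac K2\,\mathbb E\chi_k,\qquad k\ge k_0.\tag{2.12}$$

Suppose that $\sum_k\mathbb E\chi_k=\infty$. The $\chi_k$ are independent, so Rosenthal's inequality shows that
$$\sum_{k_0\le k\le n}\chi_k\Big/\sum_{k_0\le k\le n}\mathbb E\chi_k$$
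tends to one in mean of every order. Summing (2.12) and applying Hölder's inequality gives $\mathbb EL\ge K/2$, a contradiction. Hence $\sum_k\mathbb P(|Z_k|>y_k)<\infty$. The lemma follows because $\mathbb P(|Z_k|>y)\ge ce^{-y^2}$ and $y_k^2=K^2/(c_1^216^kp_k)$. ∎

**Proof of Theorem 2.1.** The opening assertions and the implication (i)⇒(ii) follow from Lemmas 2.1 and 2.3. Statement (ii) implies (iii), and integration of the tail bound gives (iv).

For the converses, consider any efficient weights. For each $k\ge0$ with $\pi_k>0$, apply Lemma 2.4 to $B=\{2^k<\|z\|\le2^{k+1}\}$. We obtain disjoint events $A_k$ with probabilities $p_k\in[\pi_k/(2q),\pi_k]$, and $4^kp_k\to0$ by Assumption 2.2. Every subsequence has a further subsequence along which $L_N$ and all the pairs $(Z_N(A_k),Z_N'(A_k))$ converge jointly in law, say to $L$ and $(Z_k,Z_k')$.

Under (iv), $\mathbb EL^r<\infty$. Lemmas 2.5 and 2.2 then give (i).

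Finally, suppose that the weights are linear and that $L_N$ does not tend to infinity in probability. We can choose the subsequence so that $\mathbb P(L<\infty)>0$. By linearity, $(Z_k,Z_k')_k$ is a centered Gaussian family, and
$$L^*:=\sup_k|Z_k-Z_k'|/\sqrt{p_k}\le L.$$
If a Gaussian sequence is bounded with positive probability, then its absolute supremum has moments of all orders (Landau and Shepp, 1970; Ledoux and Talagrand, 1991, Section 3.1). So Lemma 2.5 applies with $L^*$, and (i) follows again. This proves both (iii)⇒(i) and the last assertion. ∎

**3. Randomized weights under second moments.** When (2.4) fails, Theorem 2.1 leaves room for nonlinear weights which make a large correction with small probability. We now construct such weights.

Keep the ordering and the index $m$ of Section 2. Put $m_0=m$, and let $m_k$ be the least $j\ge m$ such that
$$\sum_{i>j}\|z_i\|^2\le4^{-k}\sum_{i>m}\|z_i\|^2.$$
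Only finitely many of the blocks $B_k=\{i:m_{k-1}<i\le m_k\}$ are nonempty. By the spectral theorem,
$$\frac1N\sum_{i\in B_k}\kappa_iz_iz_i^T=\sum_{j\in J_k}w_jw_j^T,\qquad J_k=\{(k-1)q+1,\dots,kq\},$$
where the vectors $w_j$, $j\in J_k$, are orthogonal. Indices with $w_j=0$ are skipped. For $j\in J_k$, put
$$f_j(i)=1\{i\in B_k\}\frac{w_j^Tz_i}{\|w_j\|^2},\qquad \xi_j=N^{-1/2}\sum_ie_if_j(i).$$
The $f_j$ are orthonormal for $\langle f,g\rangle=N^{-1}\sum_i\kappa_if(i)g(i)$. Moreover, $\langle f_j,z\rangle=w_j$, and $z_i=\sum_jf_j(i)w_j$ for $i>m$. Hence the $\xi_j$ are conditionally uncorrelated with unit variance, and
$$N^{-1/2}\sum_ie_iz_i=S+\sum_jw_j\xi_j,\qquad\text{where }S=N^{-1/2}\sum_{i\le m}e_iz_i.$$

We define variables $\xi_j'$ in decreasing order of $j$. Set
$$D_j=\hat M_m+\sum_{l\le j}w_lw_l^T,\quad T_j=\sum_{l>j}w_l\xi_l',\quad a_j=-w_j^TD_j^{-1}T_j,\quad v_j=1-w_j^TD_j^{-1}w_j.$$
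Let $\phi$ be the standard normal density and $\phi_j$ the $N(a_j,v_j)$ density. With probability $\min\{1,\phi_j(\xi_j)/\phi(\xi_j)\}$, put $\xi_j'=\xi_j$. Otherwise draw $\xi_j'$ from the density proportional to $(\phi_j-\phi)_+$, and say that index $j$ is *changed*. If $\xi_j$ were standard normal and independent of $T_j$, this would be a maximal coupling of $\phi$ and $\phi_j$.

The *randomized weights* have
$$\delta_i=N^{-1/2}\kappa_i\sum_j(\xi_j'-\xi_j)f_j(i)\quad\text{for }i>m,$$
and $\delta_i=-\kappa_iz_i^T\hat\lambda$ for $i\le m$, with $\hat\lambda$ given by (2.3).

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.2 hold.*

*(i) The randomized weights are calibrated and efficient, with limiting variance $\sigma_*^2(g)$, and they satisfy $L_N=O_p(1)$.*

*(ii) No efficient weights satisfy $L_N=o_p(1)$.*

*(iii) Suppose that $F(t)\asymp t^{-\alpha}$ as $t\to\infty$, where $2<\alpha<4$. For all large $x$, every sequence of efficient weights satisfies*
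$$\liminf_N\mathbb E\min(L_N,x)\ge cx^{4/\alpha-1},$$
*and the randomized weights satisfy*
$$\limsup_N\mathbb E\min(L_N,x)\le Cx^{4/\alpha-1}.$$
*Consequently, for $r>0$, efficient weights for which $L_N$ has a bounded $r$th moment in the limit exist if and only if $r<2-4/\alpha$.*

We first record some bounds. Note that $v_j=(1+w_j^TD_{j-1}^{-1}w_j)^{-1}$. For almost every $\mathcal D$, all large $N$, all $k$ and all $j\in J_k$,
$$\sum_{l>(k-1)q}\|w_l\|^2\le C4^{-k},\qquad v_j\ge c,\qquad 1-v_j\le C\|w_j\|^2,\qquad |a_j|\le C\|w_j\|\|T_j\|.\tag{3.1}$$
Given $\xi_j$ and $T_j$, the probability of changing $j$ is at most
$$\Big(\log\frac{\phi(\xi_j)}{\phi_j(\xi_j)}\Big)_+\le C\{(1-v_j)\xi_j^2+|a_j\xi_j|+a_j^2\}.\tag{3.2}$$

The function $\Psi(s)=\mathbb E[\|z\|^2;\tau>s]$ is continuous and strictly decreasing. Define $\gamma_k$ by $\Psi(\gamma_k)=4^{-k}\Psi(\gamma)$, and put $t_k=Q(\gamma_{k+1})<\infty$. By (2.5), $\tau_{m_k}\to\gamma_k$. Hence, for each fixed $k$, almost surely $\|z_{m_k}\|\le t_k$ for large $N$.

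For an integer $n\ge1$, the *$n$-merged weights* are obtained by the same construction after all blocks beyond $B_n$ are united into one. The bounds (3.1) and (3.2) hold for them too.

**Lemma 3.1.** *For almost every $\mathcal D$ and large $N$, the randomized and the $n$-merged weights can be coupled so that, with conditional probability at least $1-C4^{-n}$, they coincide and have $\delta_i=0$ for all $i>m_n$.*

**Proof.** Until the first change, $T_j$ equals $T_j^0=\sum_{l>j}w_l\xi_l$. For $j\in J_k$, we have $\mathbb E_*\|T_j^0\|^2\le C4^{-k}$. By (3.1), (3.2) and the Cauchy–Schwarz inequality, the conditional probability that $j$ is the first changed index is at most $C4^{-k}$.

Thus, outside an event of probability $C4^{-n}$, neither construction changes an index $j>nq$. Both then have $T_{nq}=N^{-1/2}\sum_{i>m_n}e_iz_i$. With the same randomization for $j\le nq$, they give the same weights. ∎

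**Lemma 3.2.** *Fix $n$ and a square integrable $g$, and write $\bar g_N=N^{-1}\sum_ig_i$. For the $n$-merged weights and almost every $\mathcal D$, the conditional law of $\sqrt N(\sum_iP_ig_i-\bar g_N)$ converges to $N(0,\sigma_*^2(g)-\operatorname{Var}g)$. Moreover, for $x>0$,*
$$\limsup_N\mathbb E_*\min\Big(\sqrt N\max_{i\le m_n}|\delta_i|,\ x\Big)\le C+C\sum_{k\ge1}\min(4^{-k}x,\ 2^{-k}t_k),\tag{3.3}$$
*where $C$ does not depend on $n$ or $x$.*

**Proof.** Fix $\mathcal D$. The number of indices $j$ is now bounded, so it suffices to argue along subsequences on which all the $w_j$ converge. Call $j$ *active* if the limit of $w_j$ is nonzero. For active $j$, $f_j(i)=O(\|z_i\|)$ uniformly in $i$. Write
$$g_i=r_i+1\{i\le m\}z_i^T\hat\beta_m+\sum_{j\text{ active}}\vartheta_jf_j(i),\qquad\vartheta_j=\langle f_j,g\rangle.$$
The residual $r$ is orthogonal to the active $f_j$ and to the coordinates of $1\{i\le m\}z_i$. Pass to a further subsequence on which the $\vartheta_j$ and $\langle r,r\rangle$ converge, and put $W=N^{-1/2}\sum_ie_ir_i$. Since $\max_i(|g_i|+\|z_i\|)=o(\sqrt N)$, Lindeberg's theorem shows that $W$, $S$ and the active $\xi_j$ converge to independent centered normal variables. The limit of $S$ has variance $M(\gamma)$.

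This joint convergence extends to the active $\xi_j'$ by downward induction on $j$. Suppose that $T_j$ converges jointly with the variables already treated. If $j$ is inactive, then (3.1) and (3.2) show that it is changed with probability tending to zero, and $w_j\xi_j=o_p(1)$. If $j$ is active, then $v_j$ has a limit in $(0,1)$, where the law used to generate $\xi_j'$ is weakly continuous in $(\xi_j,a_j,v_j)$. This completes the induction. From now on, sums over $j$ run over active indices.

By (2.6),
$$N^{-1/2}\sum_{i>m}(1+e_i)\delta_ig_i=\sum_j\vartheta_j(\xi_j'-\xi_j)+o_p(1).$$
The same relation holds with $z$ and $w_j$ in place of $g$ and $\vartheta_j$. Put $S'=-\sum_jw_j\xi_j'$. Then (2.3) gives
$$\sqrt N\hat\lambda=\hat M_m^{-1}(S-S')+o_p(1),\tag{3.4}$$
and therefore
$$\sqrt N\Big(\sum_iP_ig_i-\bar g_N\Big)=W+\hat\beta_m^TS'+\sum_j\vartheta_j\xi_j'+o_p(1).\tag{3.5}$$

We now use the same letters for the limits. Condition on $S+\sum_lw_l\xi_l=0$ and on the $\xi_l$ with $l>j$. Then $\xi_j$ is normal with mean $-w_j^TD_j^{-1}\sum_{l>j}w_l\xi_l$ and variance $v_j$. On the other hand, in the limiting construction $\xi_j$ is standard normal and independent of the $\xi_l'$, $l>j$. Given these variables, $\xi_j'$ thus has exactly the law $N(a_j,v_j)$. It follows that $(W,S',\xi')$ has the law of $(W,S,\xi)$ conditioned on $S+\sum_jw_j\xi_j=0$.

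The pair
$$\Big(W+\beta(\gamma)^TS+\sum_j\vartheta_j\xi_j,\ \ S+\sum_jw_j\xi_j\Big)$$
is the Gaussian limit of $N^{-1/2}\sum_ie_i(g_i,z_i)$. The limit law in (3.5) is the law of its first component given that the second is zero. This is centered normal with variance $\min_\beta\mathbb E[\kappa(g-z^T\beta)^2]$, as claimed.

It remains to prove (3.3). Conditioning reduces Gaussian covariances, so in the limit $\mathbb E\|S'\|^2\le C$, and $\mathbb E\|T_j\|^2\le C4^{-k}$ for $j\in J_k$. By (3.4), the first $m$ subjects contribute at most $C$ to (3.3).

Given $T_j$, on the event of a change, $\xi_j$ and $\xi_j'$ have subdensities $(\phi-\phi_j)_+$ and $(\phi_j-\phi)_+$. Hence
$$\mathbb P(\xi_j'\ne\xi_j\mid T_j)+\mathbb E[|\xi_j'-\xi_j|\mid T_j]\le\int(1+|y|)|\phi_j(y)-\phi(y)|\,dy\le C(|a_j|+1-v_j).$$
For $|a_j|\le1$, the last step follows by differentiating the normal density in its parameters. For $|a_j|>1$, it follows from $|\phi_j-\phi|\le\phi_j+\phi$. By (3.1), the right side has expectation at most $C2^{-k}\|w_j\|$.

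For $k\le n$, an index $j\in J_k$ contributes at most $Ct_k|\xi_j'-\xi_j|/\|w_j\|$ to $\sqrt N\max_i|\delta_i|$. After truncation at $x$, this contribution has expectation at most $C\min(4^{-k}x,2^{-k}t_k)$. Subadditivity of $\min(\cdot,x)$ and convergence in law give (3.3). ∎

**Proof of Theorem 3.1.** (i) Calibration follows from (2.3). Letting $n\to\infty$ in Lemmas 3.1 and 3.2 shows that the randomized weights have the conditional normal limit stated in Lemma 3.2. This limit does not depend on $\mathcal D$, while $\sqrt N(\bar g_N-\mathbb Eg)$ is $\mathcal D$-measurable and converges to $N(0,\operatorname{Var}g)$. By characteristic functions, $G_N(g)$ converges to $N(0,\sigma_*^2(g))$.

The same lemmas and the reverse Fatou inequality give
$$\limsup_N\mathbb E\min(L_N,x)\le C+C\sum_{k\ge1}\min(4^{-k}x,\ 2^{-k}t_k).\tag{3.6}$$
By dominated convergence, the right side is $o(x)$. Since $\mathbb P(L_N>x)\le\mathbb E\min(L_N,x)/x$, we obtain $L_N=O_p(1)$.

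(ii) For $t$ with $F(t)>0$, apply Lemma 2.4 to $B=\{\|z\|>t\}$. Every subsequential limit satisfies
$$ct^2p\le e^{-v/2}-e^{-1/2}=\mathbb E[\cos Z'-\cos Z]\le\mathbb E\min(2,\sqrt p\,L).$$
As $F(t)/(2q)\le p\le F(t)$, all efficient weights obey
$$\liminf_N\mathbb E\min\{L_N,F(t)^{-1/2}\}\ge ct^2F(t)^{1/2}.\tag{3.7}$$
The choice $t=1/2$, for which $F(t)=1$, proves (ii).

(iii) In (3.7), take $t$ to be a small constant multiple of $x^{2/\alpha}$, so that $F(t)\ge x^{-2}$. This gives the lower bound. For the upper bound, note that
$$4^{-k-1}\Psi(\gamma)\le\mathbb E[\|z\|^2;\|z\|\ge t_k]\le Ct_k^{2-\alpha}.$$
Hence $2^{-k}t_k\le C2^{k(4-\alpha)/(\alpha-2)}$. Split the sum in (3.6) at $2^k=x^{(\alpha-2)/\alpha}$. Each of the two resulting geometric sums is $O(x^{4/\alpha-1})$.

Put $r_0=2-4/\alpha\in(0,1)$. The upper bound gives $\limsup_N\mathbb P(L_N>x)\le Cx^{-r_0}$, so all moments of order $r<r_0$ are bounded in the limit. Conversely, suppose that a subsequential limit $L$ for some efficient weights has $\mathbb EL^{r_0}<\infty$. Since $x^{r_0-1}\min(L,x)\le L^{r_0}$, dominated convergence gives $\mathbb E\min(L,x)=o(x^{1-r_0})$. This contradicts the lower bound. ∎

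**4. Weighted estimating equations and examples.** Let $g(Y,X,\theta)$ now be an estimating function with the same dimension as $\theta$.

**Assumption 4.1** The set $\Theta$ is compact, and $\mathbb Eg(Y,X,\theta)=0$ has a unique root $\theta_0$, which is interior. The function $g$ is continuously differentiable in $\theta$, and $\mathbb E\sup_\Theta\|g\|^2<\infty$. The derivative has an integrable envelope near $\theta_0$, and $\Gamma=\mathbb E[\partial g(Y,X,\theta_0)/\partial\theta]$ is nonsingular.

Write $g_0=g(Y,X,\theta_0)$ and
$$\Sigma_*=\mathbb E[g_0g_0^T/h]-\mathbb E[\kappa g_0z^T]M^{-1}\mathbb E[\kappa zg_0^T].$$

**Theorem 4.1.** *Under Assumptions 2.1–2.2 and 4.1, let $P_i$ be the recursive or the randomized weights. If $\hat\theta\in\Theta$ solves $\sum_iP_ig(Y_i,X_i,\hat\theta)=0$ with probability tending to one, then $\sqrt N(\hat\theta-\theta_0)$ converges in law to $N(0,\Gamma^{-1}\Sigma_*(\Gamma^{-1})^T)$.*

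**Proof.** For both constructions, $\max_{i:R_i=1}|\delta_i|=o_p(1)$. The weighted averages of $g$ on $\Theta$, and of its derivative near $\theta_0$, therefore differ uniformly by $o_p(1)$ from the design weighted averages. The latter obey the uniform law of large numbers, so $\hat\theta$ is consistent. By Theorem 2.1 or 3.1 and the Cramér–Wold device, $G_N(g_0)$ converges to $N(0,\Sigma_*)$. The mean value theorem, applied to each row, gives $\sqrt N(\hat\theta-\theta_0)=-\Gamma^{-1}G_N(g_0)+o_p(1)$. ∎

By (2.1), this covariance matrix never exceeds that of the GEL weighted estimator, and the two agree for constant $h$.

For examples, take $u(X)=X$ and $h=1/4$, as in the mean estimation experiment of CLYY. Here efficiency means matching or improving on the GEL variance.

(a) If $X$ is normal, or has a $t$-distribution with more than four degrees of freedom, the recursive weights attain the rate $N^{-3/2}$. More generally, a finite fourth moment implies (2.4), because $e^{-K/y}\le y/K$.

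(b) If $X$ has a $t$-distribution with three degrees of freedom, no linear efficient weights attain this rate, but the randomized weights do. Their $L_N$ has bounded moments in the limit of every order below $2/3$. No efficient weights achieve order $2/3$.

(c) If $\mathbb P(|X|>t)\asymp t^{-4}(\log\log t)^{-b}$, then (2.4) holds exactly when $b\ge1$. So a finite fourth moment is not necessary, while the $t$-distribution with four degrees of freedom just fails the test.

**5. Conclusion.** Under Assumptions 2.1–2.2, the fastest uniform rate for efficient calibration weights is $N^{-3/2}$. The tail of the auxiliary vector decides how this rate can be reached. When (2.4) holds, explicit linear weights reach it with a sub-Gaussian scaled deviation. When (2.4) fails, any efficient weights which reach it are nonlinear, and no moment of their scaled deviation of order above one is bounded in the limit.

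The lower bounds are relative to the benchmark (2.1). For nonconstant $h$, we do not claim them for weights which only match the larger GEL variance. We have also not determined whether the first moment can be bounded in the limit when $F(t)\asymp t^{-4}$.

**6. Appendix: Weights equivalent to a regression estimator.** Suppose that, for every bounded $g$,
$$G_N(g)=H_N(g)-\beta_g^TN^{-1/2}\sum_ie_iz_i+o_p(1),\qquad\beta_g=\mathbb E[\omega zz^T]^{-1}\mathbb E[\omega zg],\tag{6.1}$$
where $\omega(X)$ is positive and bounded away from zero and infinity. The expansion for GEL weights in Section 3 of CLYY is the case $\omega=1$.

Truncation stays within this class. Given $\ell_N\to\infty$, take $\delta_i=-\kappa_iz_i^T\lambda\,1\{\|z_i\|\le \ell_N\}$, with $\lambda$ determined by calibration. The law of large numbers gives $\lambda=\{M+o_p(1)\}^{-1}N^{-1}\sum_ie_iz_i$, and then (6.1) with $\omega=\kappa$. These weights have $L_N=O_p(\ell_N)$, however slowly $\ell_N$ grows. The next result shows that the divergence cannot be removed.

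**Lemma 6.1.** *If (6.1) holds and $u(X)$ is not essentially bounded, then $L_N\to\infty$ in probability.*

**Proof.** Fix $t>0$, and take $A\subset\{\|z\|>t\}$ as in the proof of Lemma 2.4. Then $\|\beta_{1_A}\|\ge ctp$, where $c$ may also depend on $\omega$. By (6.1), $G_N(1_A)-H_N(1_A)$ converges to a centered normal law with standard deviation at least $ctp$. Inequality (2.11) gives $\limsup_N\mathbb P(L_N\le x)\le\mathbb P(|\zeta|\le x/(ct))$. Let $t\to\infty$. ∎

**References.**

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* **37** 149–192.

Chan, K. C. G., Liu, F., Yam, S. C. P. and Yung, S. P. A sharper rate of convergence of generalized empirical likelihood weights for incorporating auxiliary data information. Manuscript.

Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statist. Sci.* **29** 380–396.

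Chen, J., Sitter, R. R. and Wu, C. (2002). Using empirical likelihood methods to obtain range restricted weights in regression estimators for surveys. *Biometrika* **89** 230–237.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

Espuny-Pujol, F., Morrissey, K. and Williamson, P. (2018). A global optimisation approach to range-restricted survey calibration. *Stat. Comput.* **28** 427–439.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Statist.* **81** 1–14.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory Probab. Appl.* **26** 240–257.

Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā A* **32** 369–378.

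Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lindvall, T. (1992). *Lectures on the Coupling Method.* Wiley, New York.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *Internat. Statist. Rev.* **55** 191–202.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

Saegusa, T. and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. *Ann. Statist.* **41** 269–295.

Sottinen, T. and Yazigi, A. (2014). Generalized Gaussian bridges. *Stochastic Process. Appl.* **124** 3084–3105.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika* **107** 93–105.
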